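\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Learning Approximately Optimal Contracts with Any Number of Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A principal offers contracts to a stream of identical risk-averse agents and sees only the outcomes of their work. Cohen, Deligkas and Koren showed that, with $k$ outcomes and stochastically ordered effort levels, she can come within $\eps$ of the best monotone-smooth contract in $O(k/\eps)^{k+2}$ rounds. Under the same assumptions, we show that $(1/\eps)^{O(1/\eps)}$ rounds suffice however large $k$ is. More generally, we determine the sample complexity up to a polynomial. For every $k\ge4$ and small $\eps$ it is $(2K/\ell)^{\Theta(\ell)}$, where $K=\eps^{-1}\ln(1/\eps)$ and $\ell=\min\{k,K\}$. The lower bound holds even for a risk-neutral agent. When $k$ is fixed, a second algorithm lowers the exponent of $1/\eps$ from $k+2$ to $k/2+5$, and no algorithm can lower it below $(k-3)/4$.
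\end{abstract}

\section{Introduction}

An employer who hires through an online platform knows little about her workers, but she can often measure their output very finely. A task may be scored by its accuracy, by its completion time or by the revenue it brings in, and the wage may depend on the score. If she has to find good wages by trial and error, it matters how the number of trials grows with the number $k$ of possible scores.

Ho, Slivkins and Vaughan~\cite{HSV} treated this problem as a multi-armed bandit whose arms are contracts. Cohen, Deligkas and Koren~\cite{CDK} gave a guarantee against a continuous class of contracts, for a risk-averse agent whose utility is unknown. Their class consists of the \emph{monotone-smooth} contracts, under which both parties gain from a better outcome. They assume that higher effort stochastically dominates lower effort, and that the agent is no more risk averse than a known reference utility. For a fixed reference utility, their main theorem finds an $\eps$-optimal contract in $O(k/\eps)^{k+2}\log(1/\delta)$ rounds with probability $1-\delta$.

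Later work has concentrated on risk-neutral agents. Zhu et al.~\cite{Zhu} obtained regret $\tilde O(\sqrt k\,T^{1-1/(2k+1)})$ against all bounded contracts. They also obtained $\tilde O(T^{1-1/(k+2)})$ under stochastic dominance and a condition on the contract class. Ai, Simchi-Levi and Zhong~\cite{ASZ} proved that the minimax regret against all bounded contracts is $\tilde\Theta(T^{k/(k+1)})$ for fixed $k$, which corresponds to $\tilde O(\eps^{-(k+1)})$ rounds. They need no ordering of the efforts and allow heterogeneous agents. In all of these bounds, each additional outcome multiplies the number of rounds by at least $1/\eps$. We show that this cost can be avoided in the model of~\cite{CDK}, and we determine what replaces it.

\subsection{The challenge of learning contracts with many outcomes.}

It is tempting to merge outcomes whose values differ by less than $\eps$. This changes a monotone-smooth contract by only $\eps$, but it can change the agent's choice, and hence the profit, by much more. What must be preserved is the agent's preference for the desired effort over each significantly lower one. The principal knows neither these efforts nor the utility by which they are compared.

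Stochastic dominance helps because it arranges the relevant comparisons in a single increasing chain of linear functionals. At the required accuracy, about $K=\eps^{-1}\ln(1/\eps)$ members of the chain control all the others. A contract with $O(K)$ wage increases can therefore reproduce the incentives of the best contract. Listing all such contracts would cost an extra logarithm in the exponent. We show instead that a suitable \emph{random} contract works with probability $2^{-O(K)}$, and that this cannot be improved.

\paragraph{\bf Further related work.}
For risk-neutral agents, polynomial bounds are known under additional assumptions. Bacchiocchi et al.~\cite{BCMG} assume a constant number of actions, and Chen et al.~\cite{CCDH} assume diminishing returns as well as stochastic dominance. D\"utting et al.~\cite{DFPS} study learning from samples that reveal the agent's type.

We use several earlier ideas. Paying slightly more in order to make incentives strict is standard~\cite{DRT,Zhu}. The fact that ordered efforts admit few well-separated outcome distributions is used in~\cite{CCDH}. Random convex hulls are related to halfspace depth in~\cite{Naszodi,HLO}, and the pigeonhole step of Lemma~\ref{lem:volume} follows Beck's partial coloring method~\cite{Beck}. Running stochastic approximation from a grid of guesses for a combination of a contract and its outcome distribution is due to~\cite{ASZ}. Section~\ref{sec:fixed} extends this method to an unknown utility and makes the grid much coarser. Lower bounds that hide one discounted action appear in~\cite{Zhu,ASZ}. Ours must in addition keep all efforts ordered and the profitable contracts monotone-smooth.

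\paragraph{\bf Our contributions.}
We keep the assumptions and the benchmark of~\cite{CDK}. In the following list the reference utility and the confidence are fixed.
\begin{itemize}[nosep,leftmargin=*]
\item We learn an $\eps$-optimal contract in $O(K/k)^k\eps^{-2}$ rounds when $k\le K$, and in $(1/\eps)^{O(1/\eps)}$ rounds for every $k$ (Theorem~\ref{thm:main}).
\item For fixed $k$ we learn one in $\tilde O(\eps^{-k/2-5})$ rounds (Theorem~\ref{thm:fixed}). This exponent is smaller than that of~\cite{CDK} for $k\ge7$, and smaller than the risk-neutral exponent $k+1$ for $k\ge9$.
\item We prove a lower bound (Theorem~\ref{thm:lower}) showing that the first result is optimal up to a polynomial for all $k\ge4$. It also shows that the exponent in the second result cannot be less than $(k-3)/4$.
\end{itemize}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Inequalities, products and quotients of vectors are coordinatewise, and $\one$ is the all-ones vector. Throughout, $0<\eps,\delta\le1/3$ and
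\[
K=\eps^{-1}\ln(1/\eps).
\]

There are $k\ge2$ outcomes with known values $0<\pi(1)<\dots<\pi(k)=H$. We choose the unit of money so that $H=1$. A \emph{contract} is a vector $w\in\R^k$ of wages, each at least a minimum wage $w_0\in(0,1]$. The agent has effort levels $0\prec1\prec\dots\prec n$. Effort $e\ge1$ has a cost $c(e)$ and an outcome distribution $f_e$. Effort $0$ is rejection of the contract, and we set $f_0=0$ and $c(0)=0$. The agent has an increasing concave utility $u$, and she chooses an effort $\hat e(w)$ that maximizes
\[
U(w,e)=\ip{f_e}{u(w)}-c(e).
\]
The principal's expected net profit is $V(w)=\ip{f_{\hat e(w)}}{\pi-w}$. Let $S_e(j)=\sum_{i\ge j}f_e(i)$. The next two assumptions are those of~\cite{CDK}.

\begin{assumption}[First-order stochastic dominance]\label{as:fosd}
If $e\succ e'$ then $S_e\ge S_{e'}$.
\end{assumption}

\begin{assumption}\label{as:ties}
Among the efforts that maximize her utility, the agent chooses the highest.
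\end{assumption}

In each round the principal offers a contract $w$ to a new agent with these same characteristics. She sees an independent outcome drawn from $f_{\hat e(w)}$, or no outcome if the contract is rejected. She does not know $u$, $n$, the costs or the distributions.

\subsection{Multi-armed Bandit and Random Nets}

We rely on two classical results. The second is the $\eps$-net theorem for halfspaces.

\begin{theorem}[\cite{EMM}]\label{thm:me}
Given $N$ arms with rewards in an interval of constant length, \textsc{MedianElimination}$(\eps,\delta)$ uses $O(N\eps^{-2}\log(1/\delta))$ rounds. With probability at least $1-\delta$, it returns an arm whose mean is within $\eps$ of the best.
\end{theorem}

\begin{theorem}[\cite{HW}]\label{thm:net}
There is an absolute constant $C_0$ such that, for every probability measure on $\R^q$, a sample of at least $C_0q$ independent points meets every closed halfspace of measure at least $1/2$ with probability at least $1/2$.
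\end{theorem}

\section{Main Technical Result}

We first specify the benchmark and the contracts that the principal offers. Section~\ref{sec:alg} derives the main theorem from a sampling theorem, which is proved in Section~\ref{sec:sampling}.

\subsection{Learnable Contracts}

\begin{definition}[\cite{CDK}]
A contract $w$ is \emph{$B$-bounded} if $w_0\le w(j)\le B$ for all $j$. It is \emph{monotone-smooth} if $0\le w(j+1)-w(j)\le\pi(j+1)-\pi(j)$ for all $j<k$.
\end{definition}

Let $W$ be the set of $1$-bounded monotone-smooth contracts. A contract $w$ is \emph{$\eps$-optimal} if $V(w)\ge\sup_WV-\eps$. Like the algorithm of~\cite{CDK}, our algorithms offer and return contracts from the larger set
\[
W^+=\{w: w_0\le w(1)\le\dots\le w(k)\le2\}.
\]
We call $w_0\one$ the \emph{flat contract}. An agent who rejects some contract also rejects the flat one, and then both yield profit zero.

\subsection{Algorithm}\label{sec:alg}

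The last assumption of~\cite{CDK} limits the agent's risk aversion.

\begin{assumption}[Bounded risk aversion]\label{as:bra}
The utility $u$ is twice continuously differentiable with $u'>0$. The principal knows a twice differentiable concave function $r$ with $r'>0$ such that $u'/r'$ is nondecreasing.
\end{assumption}

Put $\kappa=r'(w_0)/r'(2)\ge1$. The assumption gives $u'(w_0)/u'(2)\le\kappa$. Dividing $u$ and all costs by $u'(2)$ does not change the agent's behavior, so we may assume that
\begin{equation}\label{eq:slope}
1\le u'\le\kappa
\end{equation}
on $[w_0,2]$. Our algorithms pay no wage outside this interval. In their analysis we extend $u$ linearly beyond its endpoints, so that \eqref{eq:slope} holds on $\R$.

\begin{theorem}\label{thm:sample}
There is a distribution on $W^+$, depending only on $\pi,w_0,\kappa$ and $\eps$, with the following property. If Assumptions~\ref{as:fosd}--\ref{as:bra} hold and $w^\star\in W$, then a draw $w$ satisfies $V(w)\ge V(w^\star)-\eps/4$ with probability at least $1/M$. Here, for an absolute constant $C$,
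\[
M=\begin{cases}(C\kappa^2K/k)^k&\text{if }k\le K,\\ (2\kappa)^{C\kappa K}&\text{if }k>K.\end{cases}
\]
\end{theorem}

The algorithm draws contracts from this distribution and treats them as arms.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:fosd}--\ref{as:bra}, the principal can find an $\eps$-optimal contract with probability at least $1-\delta$ in
\[
O\bigl((M+\log(1/\delta))\,\eps^{-2}\log(1/\delta)\bigr)
\]
rounds. For fixed $\kappa$ and $\delta$ this is at most $(1/\eps)^{O(1/\eps)}$, whatever the numbers of outcomes and effort levels.
\end{theorem}

\begin{proof}
Fix $w^\star\in W$ with $V(w^\star)\ge\sup_WV-\eps/4$. Draw $\lceil2M\rceil$ contracts and run \textsc{MedianElimination}$(\eps/4,1/4)$ on them. The winner is $(3\eps/4)$-optimal with probability at least $1-e^{-2}-1/4>1/2$. Repeat this $\lceil\log_2(2/\delta)\rceil$ times, and run \textsc{MedianElimination}$(\eps/4,\delta/2)$ on the winners. Theorem~\ref{thm:me} gives the guarantee and the number of rounds. The last assertion follows from $(a/k)^k\le e^a$ for $a>0$. \qed
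\end{proof}

\subsection{Sampling from the Contract Space}\label{sec:sampling}

We now prove Theorem~\ref{thm:sample}. The distribution gives probability at least $1/2$ to the flat contract, so we may assume that $e^\star=\hat e(w^\star)$ is not $0$. Let $\eta=\eps/16$ and $L=\lceil\log_2(2/\eta)\rceil$.

The \emph{utility increments} of a contract $w$ are $x_w(j)=u(w(j))-u(w(j-1))$, where $w(0)=w_0$. Thus $U(w,e)$ equals $\ip{S_e}{x_w}$ plus a term that depends only on $e$. Let $\nu(1)=1$ and $\nu(j)=\pi(j)-\pi(j-1)$ for $j\ge2$, so that $\|\nu\|_1\le2$. We will approximate the vector
\[
\bar x=x_{w^\star}+\eta\nu .
\]
Since $w^\star\in W$, \eqref{eq:slope} gives $0\le\bar x\le2\kappa\nu$.

\begin{definition}
A \emph{chain} is a finite, totally ordered subset $\cC$ of $\R_+^k$ that contains $0$. It is a \emph{unit chain} if its largest element is $\one$. It defines the seminorm $\|z\|_\cC=\max_{D\in\cC}|\ip Dz|$.
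\end{definition}

The first lemma collects all the relevant incentive constraints in one chain.

\begin{lemma}\label{lem:chain}
There is a chain $\cC$, with largest element $E$, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\ip E\nu\le2L+2$ and $\sum_{j<k}|E(j+1)-E(j)|\le8/\eta$;
\item every nondecreasing contract $w$ with $\|x_w-\bar x\|_\cC\le\eta/4$ lies in $W^+$ and satisfies $V(w)\ge V(w^\star)-4\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e\preceq e^\star$ let $D_e=S_{e^\star}-S_e\ge0$ and $d_e=\ip{D_e}\nu\le2$. Let $\cC_0$ consist of $0$ and the indicators of the sets $[j]$. For $s\in[L]$ let
\[
\cC_s=\{2^{s-1}D_e: e\preceq e^\star,\ 2^{s-1}d_e\le2\}.
\]
These are chains by Assumption~\ref{as:fosd}. Let $E_s$ be the largest element of $\cC_s$, and concatenate the chains:
\[
\cC=\bigcup_{s=0}^L(E_0+\dots+E_{s-1}+\cC_s),\qquad E=\sum_{s=0}^LE_s .
\]
We have $\ip{E_s}\nu\le2$ for every $s$. Each $D_e$ has total variation at most $2$ and $E_0$ is constant, so $E$ has total variation at most $2^{L+1}\le8/\eta$. This proves (i).

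Let $w$ be as in (ii). Each $D\in\cC_s$ is a difference of two elements of $\cC$, so $|\ip D{x_w-\bar x}|\le\eta/2$. For $s=0$ this gives $u(w(j))\le u(w^\star(j))+3\eta$. Hence $w\le w^\star+3\eta\one$, and $w\in W^+$.

If $e\prec e^\star$ and $d_e\ge\eta$, there is an $s\in[L]$ with $1\le2^{s-1}d_e\le2$. Therefore $|\ip{D_e}{x_w-\bar x}|\le\eta d_e/2$, and
\[
U(w,e^\star)-U(w,e)=U(w^\star,e^\star)-U(w^\star,e)+\ip{D_e}{x_w-x_{w^\star}}\ge\eta d_e/2>0 .
\]
So $e=\hat e(w)$ satisfies $e\succeq e^\star$ or $d_e<\eta$. In particular $e\ne0$, because $d_0\ge1$. For $j\ge2$, the $j$th increment of $\pi-w^\star$ lies in $[0,\nu(j)]$. Summation by parts thus gives $\ip{f_e}{\pi-w^\star}\ge V(w^\star)-\eta$ in both cases. The additional wages cost at most $3\eta$. \qed
\end{proof}

The next three lemmas concern an arbitrary unit chain $\cC$. Note that for such a chain $\|z\|_\cC\le\|z\|_1$.

\begin{lemma}\label{lem:bracket}
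Let $y\ge0$ and $t>0$. There is a set $B\subseteq\cC$ with $|B|\le2\|y\|_1/t+2$ such that every $D\in\cC$ satisfies $D^-\le D\le D^+$ for some $D^\pm\in B$ with $\ip{D^+-D^-}y\le t$. Consequently, if $z\ge0$ and $\ip Dz=\ip Dy$ for all $D\in B$, then $\|z-y\|_\cC\le t$.
\end{lemma}

\begin{proof}
Group the elements of $\cC$ by $\lfloor\ip Dy/t\rfloor$, and keep the smallest and the largest element of each group. Both $\ip Dz$ and $\ip Dy$ lie between $\ip{D^-}y$ and $\ip{D^+}y$. \qed
\end{proof}

We say that such a $z$ \emph{agrees with $y$ on $B$}. We now show that the outcomes at which the wage increases can be chosen at random.

\begin{lemma}\label{lem:support}
There is an absolute constant $C_1$ with the following property. Let $\rho$ be a distribution on $[k]$, let $N\ge2$, and let $0\le y\le N\rho$. With probability at least $2^{-O(N)}$, a sample of $\lceil C_1N\rceil$ independent points from $\rho$ contains the support of a vector $z\ge0$ with $\|z-y\|_\cC\le5$.
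\end{lemma}

\begin{proof}
Let $I=\lceil\log_2N\rceil$. For $0\le i<I$ reserve a separate batch of $N_i=\lceil4C_02^{-i/2}N\rceil$ sample points. The batches contain $O(N)$ points in total. Starting from $y_0=y$, we construct vectors $0\le y_i\le y$, and vectors $z_i\ge0$ supported on batch $i$, such that
\[
\|y_i\|_1\le2^{-i}N\qquad\text{and}\qquad\|z_i+y_{i+1}-y_i\|_\cC\le2^{-i/2}.
\]

If $\|y_i\|_1\le2^{-i-1}N$, take $z_i=0$ and $y_{i+1}=y_i$. Otherwise let $\mu=y_i/\|y_i\|_1$, so that $\mu\le2^{i+1}\rho$. Apply Lemma~\ref{lem:bracket} to $y_i$ with $t=2^{-i/2}$. This gives a set $B$ with $|B|\le4\cdot2^{-i/2}N$. Map each outcome $j$ to the point $a_j=(D(j))_{D\in B}\in\R^B$. Call batch $i$ \emph{good} if its image meets every closed halfspace of $\mu$-measure at least $1/2$. A batch drawn from $\mu$ would be good with probability at least $1/2$, by Theorem~\ref{thm:net}. Hence, given the earlier batches, the batch drawn from $\rho$ is good with probability at least $2^{-1-(i+1)N_i}$.

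The convex hull of the image of a good batch meets the compact convex set
\[
Z=\Bigl\{\sum_j\mu'(j)a_j: 0\le\mu'\le2\mu,\ \|\mu'\|_1=1\Bigr\}.
\]
Otherwise some closed halfspace would contain $Z$ and miss the batch. Its complement would then have $\mu$-measure greater than $1/2$. Conditioning $\mu$ on this complement would give a point of $Z$ outside the halfspace, a contradiction.

Take a $\mu'$ that represents a common point, and let $v=\frac12\|y_i\|_1\mu'\le y_i$. Some $z_i\ge0$ supported on the batch agrees with $v$ on $B$. Set $y_{i+1}=y_i-v$, which has half the mass of $y_i$. Then $z_i+y_{i+1}$ agrees with $y_i$ on $B$, and Lemma~\ref{lem:bracket} gives the required bound.

All steps succeed with probability at least $2^{-\sum_i(1+(i+1)N_i)}=2^{-O(N)}$. In that case $z=\sum_iz_i$ satisfies $\|z-y\|_\cC\le\sum_i2^{-i/2}+\|y_I\|_1\le5$. \qed
\end{proof}

The sizes of the increases can also be chosen at random. We identify $\R^{T}$ with the vectors supported in $T$, and we give $\R^\emptyset$ volume $1$.

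\begin{lemma}\label{lem:volume}
Let $z\in\R_+^T$, where $1\le|T|\le t$. There is a set $T'\subseteq T$ such that $\{z'\in\R_+^{T'}:\|z'-z\|_\cC\le4\}$ has $|T'|$-dimensional volume at least $2^{-O(t)}$.
\end{lemma}

\begin{proof}
We first remove most of the small coordinates. Let $I=\lceil\log_2t\rceil$. For $i=0,\dots,I$ in turn, let $v$ be the restriction of the current vector to its entries in $(0,4^{-i})$. Then $\|v\|_1\le4^{-i}t$. If $i<I$, apply Lemma~\ref{lem:bracket} to $v$ with tolerance $2^{-i}$, obtaining a set $B$ with $|B|\le2^{2-i}t$. By Carath\'eodory's theorem for cones, some nonnegative vector, supported on at most $|B|$ points of the support of $v$, agrees with $v$ on $B$. Replace $v$ by this vector. If $i=I$, replace $v$ by $0$.

Step $i$ moves the vector by at most $2^{-i}$ in $\|\cdot\|_\cC$, so the final vector $\tilde z$ has $\|\tilde z-z\|_\cC\le2$. An entry that is at least $4^{-i}$ at the start of step $i$ never changes again. Hence, for every $i\ge0$, at most $2^{2-i}t$ entries of $\tilde z$ lie in $(0,4^{-i})$. Let $T'$ be the support of $\tilde z$, and let $b=\min\{\tilde z,\one\}$. Then
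\[
\sum_{j\in T'}\log_4\frac1{b(j)}\le\sum_{i\ge0}2^{2-i}t=8t .
\]
So the box $[0,b]\subseteq\R^{T'}$ has volume at least $4^{-8t}$.

Now apply Lemma~\ref{lem:bracket} to $b$ with tolerance $1$, obtaining a set $B$ with $|B|\le2t+2$. Classify the points $\xi$ of the box by the sequence $(\lfloor\ip D\xi\rfloor)_{D\in B}$. This sequence is nondecreasing along $B$ and takes values in $\{0,\dots,t\}$, so there are at most $2^{3t+2}$ classes. Some class $P$ therefore has volume at least $2^{-19t-2}$. For $\xi,\xi'\in P$ and $D\in\cC$,
\[
\ip D{\xi-\xi'}\le\ip{D^+}{\xi-\xi'}+\ip{D^+-D^-}{\xi'}\le2 .
\]
By symmetry $\|\xi-\xi'\|_\cC\le2$. Fix $\xi'\in P$. Since $\xi'\le\tilde z$, all points of $\tilde z-\xi'+P$ are nonnegative, and they lie within distance $4$ of $z$. \qed
\end{proof}

To pass from the chain of Lemma~\ref{lem:chain} to a unit chain, the principal must guess an upper bound on $E$. Partition $[k]$ greedily into intervals, each of which is a singleton or has $\nu$-mass at most $\eta$. Any two consecutive intervals have total mass greater than $\eta$, so the number of intervals is $J\le\min\{k,4/\eta+1\}$. Let $\mathcal E$ be the set of vectors $\hat E$ such that $\hat E$ is constant on each interval, the sum of $\hat E\nu$ over each interval is a positive multiple of $L/J$, and $\ip{\hat E}\nu=13L$. The principal knows this set.

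\begin{lemma}\label{lem:envelope}
We have $|\mathcal E|\le2^{13J}$, and some $\hat E\in\mathcal E$ satisfies $\hat E\ge E$.
\end{lemma}

\begin{proof}
The elements of $\mathcal E$ correspond to the ways of writing $13J$ as an ordered sum of $J$ positive integers. For the second claim, replace $E$ by its maximum on each interval. By Lemma~\ref{lem:chain}(i), this adds at most $\eta\cdot8/\eta=8$ to $\ip E\nu$. Rounding the interval sums up to positive multiples of $L/J$ adds at most $L$. The total is now at most $3L+10\le13L$, and we raise one interval to reach equality. \qed
\end{proof}

We can now define the distribution. Let $\tau=\eta/36$ and $N=26\kappa L/\tau$, so that $K\le N=O(\kappa K)$. With probability $1/2$ output the flat contract. Otherwise proceed as follows.
\begin{enumerate}[nosep]
\item Draw $\hat E$ uniformly from $\mathcal E$, and let $\rho=\hat E\nu/(13L)$.
\item If $k\le K$, let $T=[k]$. Otherwise let $T$ be the set of outcomes obtained in $\lceil C_1N\rceil$ independent draws from $\rho$.
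\item Draw a uniformly random subset $T'\subseteq T$, and then a uniformly random point $Y$ of the simplex $\Gamma=\{Y\in\R_+^{T'}:\|Y\|_1\le N+9\}$.
\item Let $w(j)=w_0+\tau\sum_{i\le j}Y(i)/\hat E(i)$, and output $\min\{w,2\cdot\one\}$.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:sample}]
With probability at least $2^{-13J}$, Step 1 gives $\hat E\ge E$. Condition on such an $\hat E$. Then $\cC'=\{D/\hat E:D\in\cC\}\cup\{\one\}$ is a unit chain, where $\cC$ is the chain of Lemma~\ref{lem:chain}. The vector $y=\hat E\bar x/\tau$ satisfies $0\le y\le N\rho$.

Let $t=k$ if $k\le K$, and $t=\lceil C_1N\rceil$ otherwise. Consider the event that $T$ contains the support of some $z\ge0$ with $\|z-y\|_{\cC'}\le5$. In the first case it is certain. In the second it has probability at least $2^{-O(N)}$, by Lemma~\ref{lem:support}. Given this event, with probability at least $2^{-t}$ the set $T'$ is the one provided by Lemma~\ref{lem:volume}. Then
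\[
G=\{z'\in\R_+^{T'}:\|z'-y\|_{\cC'}\le9\}
\]
has volume at least $2^{-O(t)}$. Also $G\subseteq\Gamma$, because $\one\in\cC'$.

The map $Y\mapsto\hat Ex_w/\tau$ is a continuously differentiable bijection of $\R_+^{T'}$. By \eqref{eq:slope} it decreases no coordinate, so the preimage of $G$ lies in $\Gamma$. Its Jacobian matrix is triangular, with diagonal entries $u'(w(j))\in[1,\kappa]$. The preimage therefore has volume at least $\kappa^{-t}2^{-O(t)}$. For $Y$ in this preimage, $\|x_w-\bar x\|_\cC\le9\tau=\eta/4$. By Lemma~\ref{lem:chain}, the output is then $w$ itself, and $V(w)\ge V(w^\star)-\eps/4$.

Finally, $\Gamma$ has volume $(N+9)^{|T'|}/|T'|!$. This is at most $(e(N+9)/k)^k$ when $k\le K$, and at most $e^{N+9}$ in general. Multiplying the probabilities, and using $J\le k$ and $J=O(K)$, gives the two values of $M$. \qed
\end{proof}

\section{A Fixed Number of Outcomes}\label{sec:fixed}

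For fixed $k$, the exponent of $1/\eps$ in Theorem~\ref{thm:main} is still $k+2$. Here we reduce it by choosing contracts adaptively. In this section implied constants may depend on $k$ and $\kappa$.

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:fosd}--\ref{as:bra}, using only contracts in $W^+$, the principal can find an $\eps$-optimal contract with probability at least $1-\delta$ in
\[
O\bigl(\eps^{-k/2-5}\log^k(1/\eps)\log(1/(\eps\delta))\bigr)
\]
rounds.
\end{theorem}

Let $\eta=\Theta(\eps)$ be a power of $2$, with a sufficiently small implied constant. Fix $w^\star\in W$ with $V(w^\star)\ge\sup_WV-\eta$. Write $e^\star=\hat e(w^\star)$, $f^\star=f_{e^\star}$ and $v^\star=u(w^\star)$. Let $\mu_e=\sum_jjf_e(j)=\|S_e\|_1$. Assumption~\ref{as:fosd} implies that $\mu_e$ is nondecreasing in $e$, and that
\begin{equation}\label{eq:mu}
\|f_e-f_{e'}\|_\infty\le\|S_e-S_{e'}\|_1=|\mu_e-\mu_{e'}| .
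\end{equation}
The algorithm works in phases. Each phase either finds a good contract or halves the error with which $f^\star$ is known. It does so by solving a family of strongly convex programs. An error of $\sqrt\eta$ in the parameters of a program costs only $\eta$ in wages, and this is the source of the exponent $k/2$.

\subsection{Discretization of the Convex Programs}

For $w\in W$ let $g=\pi-w$ and $\Delta_j=\min_{i\ne j}|g(i)-g(j)|$. Let $\omega_j$ be the largest power of $2$ not exceeding $\max\{\eta,\Delta_j/2\}$. Thus
\[
\eta\le\omega_j\le1\qquad\text{and}\qquad\Delta_j/4\le\omega_j\le\Delta_j/2+\eta .
\]
The \emph{shape} of $w$ is the list of pairs $(\omega_j,\lfloor g(j)/\omega_j\rfloor)$. The number $\omega_j$ measures how far wage $j$ can move without disturbing the order of the net profits.

\begin{lemma}\label{lem:shapes}
For each vector $\omega$ there are $O(\prod_j\omega_j^{-1/2})$ shapes.
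\end{lemma}

\begin{proof}
Map each $j$ to an index $j'\ne j$ that attains $\Delta_j$. There are at most $k^k$ such maps, so we may fix one. Since $\Delta_{j'}\le\Delta_j$, we have $\omega_{j'}\le\omega_j$. Also $|g(j)-g(j')|\le4\omega_j$. Hence the pair of $j'$ leaves $O(1)$ choices for the pair of $j$. It therefore suffices to choose the pair of one index on each cycle of the map. On a cycle the $\omega_j$ have a common value $\bar\omega$, and there are $O(1/\bar\omega)$ choices. Every cycle has length at least two, so $1/\bar\omega$ is at most the product of $\omega_j^{-1/2}$ over the cycle. \qed
\end{proof}

For each shape, fix a contract $z\in W$ of that shape, and define
\[
Q=\{w\in W^+:|w(j)-z(j)|\le6\omega_j\text{ for all }j\},\qquad
\varphi_j(s)=\frac{\kappa s}{\omega_j}-\ln r'(s).
\]
Write $\varphi(w)=(\varphi_j(w(j)))_j$. For $s,s'\in[w_0,2]$,
\begin{equation}\label{eq:phi}
|\varphi_j(s)-\varphi_j(s')|\le\kappa|s-s'|/\omega_j+\kappa .
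\end{equation}
Given $d\in[\eta,1]$ and $p\in[0,1]^k$, put $\lambda=d/(56\kappa k^2)$. A \emph{guess} for $(d,p)$ is a shape together with a vector
\[
\zeta=p+\lambda(\varphi(z)+y),\qquad y(j)\in\sqrt{\eta/(k\omega_j)}\;\mathbb Z,\quad|y(j)|\le60\kappa k^2 .
\]
Each shape has $O(\prod_j\sqrt{\omega_j/\eta})$ guesses. By Lemma~\ref{lem:shapes}, the total number of guesses for $(d,p)$ is
\begin{equation}\label{eq:guesses}
O\bigl(\eta^{-k/2}\log^k(1/\eta)\bigr).
\end{equation}

The set $u(Q)$ is defined by coordinate bounds and order constraints, so it is convex. On this set consider the function
\[
F_\zeta(v)=\max_e\bigl(\ip{f_e}v-c(e)\bigr)-\ip\zeta v+\lambda\sum_j\int_{u(w_0)}^{v(j)}\varphi_j(u^{-1}(s))\,ds .
\]
By \eqref{eq:slope} and the concavity of $r$, it is $\lambda$-strongly convex in the norm $\|a\|_\omega=(\sum_ja(j)^2/\omega_j)^{1/2}$. Denote its minimizer by $v^\circ=u(w^\circ)$, and call $w^\circ$ the \emph{solution} of the guess. By strong convexity, adding $\lambda\xi$ to $\zeta$ moves the minimizer by at most $\|\xi\|_*=(\sum_j\omega_j\xi(j)^2)^{1/2}$ in this norm.

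\begin{lemma}\label{lem:guess}
If $\|p-f^\star\|_\infty\le d$, then some guess for $(d,p)$ has a solution $w^\circ$ such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\ip{f^\star}{w^\circ-w^\star}\le\eta$;
\item $\|w^\circ-w^\star\|_\infty\le4\sqrt\eta$, and $\pi-w^\circ$ is within $5\eta$ of a nondecreasing vector in every coordinate;
\item $\mu_{\hat e(w^\circ)}\ge\mu_{e^\star}-d/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the shape of $w^\star$. Then $|z(j)-w^\star(j)|\le\omega_j$, and $w^\star\in Q$. Let $q=f^\star/u'(w^\star)\in[0,1]^k$. For $\theta\in[0,1]$ let
\[
\zeta_\theta=f^\star+\lambda(\varphi(w^\star)-\theta q),
\]
and let $v_\theta$ minimize $F_{\zeta_\theta}$. The map $\theta\mapsto v_\theta$ is continuous. Moreover $v_0=v^\star$, since $0$ is a subgradient of $F_{\zeta_0}$ at $v^\star$. We can therefore choose $\theta>0$ such that either $\|v_\theta-v^\star\|_\omega=3\sqrt\eta$, or $\theta=1$ and $\|v_\theta-v^\star\|_\omega\le3\sqrt\eta$.

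By \eqref{eq:phi}, the coordinates of $(\zeta_\theta-p)/\lambda-\varphi(z)$ have absolute value at most $56\kappa k^2+2\kappa+1$. Rounding them gives a guess $\zeta=\zeta_\theta+\lambda\xi$ with $\|\xi\|_*\le\sqrt\eta$ and $\|\xi\|_\infty\le1$. Let $w^\circ$ be its solution, and let $a=v^\circ-v^\star$. Then
\begin{equation}\label{eq:a}
\|a\|_\omega\le4\sqrt\eta,\qquad\text{and either }\theta=1\text{ or }\|a\|_\omega\ge2\sqrt\eta .
\end{equation}

(i) For $w_0\le s\le s'\le2$, \eqref{eq:slope} and Assumption~\ref{as:bra} give
\[
0\le\frac1{u'(s')}-\frac1{u'(s)}\le\ln\frac{u'(s)}{u'(s')}\le\ln\frac{r'(s)}{r'(s')} .
\]
Integrate this between $v^\star(j)$ and $v^\circ(j)$. For either sign of $a(j)$ we obtain
\[
0\le b_j:=w^\circ(j)-w^\star(j)-\frac{a(j)}{u'(w^\star(j))}\le\int_{v^\star(j)}^{v^\circ(j)}\ln\frac{r'(w^\star(j))}{r'(u^{-1}(s))}\,ds .
\]
The vector $f^\star$ is a subgradient at $v^\star$ of the maximum in $F_\zeta$. Hence
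\begin{align*}
0\ge\frac{F_\zeta(v^\circ)-F_\zeta(v^\star)}\lambda
&\ge\theta\ip qa-\ip\xi a+\tfrac12\|a\|_\omega^2+\sum_jb_j\\
&\ge\theta\ip{f^\star}{w^\circ-w^\star}-\sqrt\eta\,\|a\|_\omega+\tfrac12\|a\|_\omega^2 .
\end{align*}
So $\ip{f^\star}{w^\circ-w^\star}$ is at most $\eta/2$ if $\theta=1$, and at most $0$ if $\|a\|_\omega\ge2\sqrt\eta$.

(ii) By \eqref{eq:slope} and \eqref{eq:a}, $|w^\circ(j)-w^\star(j)|\le4\sqrt{\eta\omega_j}$. This is at most $4\sqrt\eta$, and it is also at most $\omega_j+4\eta\le\Delta_j/2+5\eta$. Moving each coordinate of $\pi-w^\star$ by at most $\Delta_j/2$ keeps the vector nondecreasing.

(iii) The same bound gives $|w^\circ(j)-w^\star(j)|\le4\omega_j$ and $w^\circ(j)<2$. Thus no upper bound on a coordinate in $Q$ is tight at $w^\circ$, and $\chi=(1,2,\dots,k)$ is a feasible direction at $v^\circ$. By Assumption~\ref{as:ties}, the derivative of the maximum in $F_\zeta$ in this direction is $\mu_{\hat e(w^\circ)}$. Optimality of $v^\circ$ and \eqref{eq:phi} give
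\[
\mu_{\hat e(w^\circ)}\ge\ip{\zeta-\lambda\varphi(w^\circ)}{\chi}
=\mu_{e^\star}+\lambda\ip{\varphi(w^\star)-\varphi(w^\circ)-\theta q+\xi}{\chi}
\ge\mu_{e^\star}-7\kappa k^2\lambda ,
\]
and $7\kappa k^2\lambda=d/8$. \qed
\end{proof}

\subsection{Algorithm}

The programs are convex in utilities, which the principal does not know. She can nevertheless solve them by gradient steps on the wages. The proof is the usual potential argument for stochastic mirror descent~\cite{NJLS}, with a potential built from $u$.

\begin{lemma}\label{lem:sgd}
For any guess, in $O(d^{-2}\eta^{-2})$ rounds the principal can find a contract $w\in Q$ that satisfies $\|u(w)-v^\circ\|_\infty\le\eta$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Start from $w_1=z$. In round $t$ offer $w_t$. Let $X_t$ be the indicator vector of the outcome, or $0$ after a rejection. Set
\[
G_t=X_t-\zeta+\lambda\varphi(w_t),\qquad w_{t+1}=\Pi_Q\Bigl(w_t-\frac{G_t}{\lambda(t+1)}\Bigr),
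\]
where $\Pi_Q$ is Euclidean projection. By \eqref{eq:phi}, $\|G_t\|_2=O(1)$. The conditional mean of $G_t$ is a subgradient of $F_\zeta$ at $u(w_t)$. Consider the convex potential
\[
\Psi(w)=\sum_j\int_{w^\circ(j)}^{w(j)}\bigl(u(s)-v^\circ(j)\bigr)\,ds .
\]
Its gradient $u(w)-v^\circ$ is $\kappa$-Lipschitz, and by \eqref{eq:slope},
\[
2\Psi(w)\le\|u(w)-v^\circ\|_2^2\le2\kappa\Psi(w).
\]

We claim that projection does not increase $\Psi$. If $w=\Pi_Q(y)$, then $y-w$ is a nonnegative combination of the outer normals of the constraints that are tight at $w$. Each such normal has a nonnegative inner product with $u(w)-v^\circ$. For a coordinate bound this holds because $u$ is increasing and $w^\circ\in Q$. For a tight constraint $w(j)\le w(j+1)$, the inner product is $v^\circ(j+1)-v^\circ(j)\ge0$. By convexity, $\Psi(y)\ge\Psi(w)$.

Strong convexity and $\omega_j\le1$ imply that the conditional mean of $\ip{G_t}{u(w_t)-v^\circ}$ is at least $\lambda\|u(w_t)-v^\circ\|_2^2\ge2\lambda\Psi(w_t)$. Therefore
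\[
\mathbb E\Psi(w_{t+1})\le\frac{t-1}{t+1}\,\mathbb E\Psi(w_t)+O\Bigl(\frac1{\lambda^2(t+1)^2}\Bigr).
\]
Multiplying by $t(t+1)$ and summing gives $\mathbb E\Psi(w_{t+1})=O(1/(\lambda^2t))$. Markov's inequality completes the proof. \qed
\end{proof}

Let $\iota=\log(1/(\eta\delta))$. To \emph{test} a contract is to offer it $O(\eta^{-2}\iota)$ times, so as to estimate its outcome probabilities to within $\eta/8$. The algorithm first tests the flat contract and sets $P=\{0\}$. It then runs the following phase for $d=1,\frac12,\dots,\eta$.
\begin{enumerate}[nosep]
\item For every $p\in P$ and every guess for $(d,p)$, run the procedure of Lemma~\ref{lem:sgd} independently $O(\iota)$ times.
\item For each result $w$, test the contract $w^+(j)=\min\{2,\,w(j)+(3\kappa)^j\eta\}$.
\item Round each estimate from Step 2 to the nearest point of $(d/2)\mathbb Z^k$, and replace $P$ by the set of these points.
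\end{enumerate}
It returns the tested contract with the highest estimated profit.

\begin{proof}[of Theorem~\ref{thm:fixed}]
By \eqref{eq:mu}, efforts with the same value of $\lfloor\mu_e/d\rfloor$ have distributions within $d$ of each other. So if all tests are accurate, Step 3 produces $O(1/d)$ points. We stop the algorithm if it ever produces more. By \eqref{eq:guesses}, phase $d$ then takes
\[
O\bigl(d^{-1}\cdot\eta^{-k/2}\log^k(1/\eta)\cdot\iota\cdot(d^{-2}\eta^{-2}+\eta^{-2}\iota)\bigr)
\]
rounds. We run the algorithm with confidence parameter $1/3$, so that $\iota=O(\log(1/\eta))$. The sum over the phases is then $O(\eta^{-k/2-5}\log^{k+1}(1/\eta))$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all tests are accurate and every guess has a successful run. Assume that this happens.

If $e^\star=0$, the flat contract has profit $V(w^\star)$. So let $e^\star\ne0$. Suppose that at the start of phase $d$ some $p\in P$ has $\|p-f^\star\|_\infty\le d$, as is the case for $d=1$. Take the guess of Lemma~\ref{lem:guess} and a successful run $w$. For small $\eta$ the cap at $2$ is inactive, $\|w^+-w^\circ\|_\infty=O(\eta)$, and
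\[
((3\kappa)^j-1)\eta\le u(w^+(j))-v^\circ(j)\le(\kappa(3\kappa)^j+1)\eta .
\]
Thus $u(w^+)-v^\circ$ is nonnegative and nondecreasing. By Assumption~\ref{as:fosd}, passing from $w^\circ$ to $w^+$ raises the utility of $\hat e(w^\circ)$ at least as much as that of any lower effort. As in~\cite{CDK}, Assumption~\ref{as:ties} then gives $e:=\hat e(w^+)\succeq\hat e(w^\circ)$.

By Lemma~\ref{lem:guess}(i), $\ip{f^\star}{\pi-w^+}\ge V(w^\star)-O(\eta)$. If $e\succeq e^\star$, then part (ii) and Assumption~\ref{as:fosd} give $V(w^+)\ge V(w^\star)-O(\eta)$. Otherwise part (iii) and \eqref{eq:mu} give $\|f_e-f^\star\|_\infty\le d/8$. If $d=\eta$, this again yields $V(w^+)\ge V(w^\star)-O(\eta)$. If $d>\eta$, the rounded estimate of $f_e$ is within $d/8+\eta/8+d/4\le d/2$ of $f^\star$, so the supposition holds for the next phase.

Hence some tested contract has profit at least $V(w^\star)-O(\eta)$, and so does the returned contract. For our choice of $\eta$ it is $(\eps/2)$-optimal. Finally, repeat the whole algorithm $R=\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the $R$ results is $(\eps/2)$-optimal, and \textsc{MedianElimination}$(\eps/2,\delta/2)$ selects an $\eps$-optimal one in $O(\eps^{-2}\log^2(1/\delta))$ further rounds. This proves the stated bound, up to a factor $\log(1/\eps)$ and this additive term.

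To obtain the bound exactly as stated, run the algorithm only once, with the given $\delta$, and modify Step 1 so that each guess yields a single result. Use Lemma~\ref{lem:sgd} with accuracy $\eta/(3\kappa)$ and success probability $3/4$, which costs a constant factor. With probability $1-e^{-\Omega(m)}$, more than half of $m$ runs are then within $\eta/(3\kappa)$ of $w^\circ$ in every wage. Keep one run that is within $2\eta/(3\kappa)$ of more than half of the runs. It is within $\eta/\kappa$ of $w^\circ$, so it satisfies $\|u(w)-v^\circ\|_\infty\le\eta$. With $m=O(\iota)$, all guesses and all tests succeed with probability at least $1-\delta$, and the argument above applies unchanged. Each guess now costs $O(d^{-2}\eta^{-2}\iota)$ rounds, including its one test. Summing over guesses and phases gives $O(\eta^{-k/2-5}\log^k(1/\eta)\,\iota)$. \qed
\end{proof}

\section{Lower Bound}

In this section the agent is risk neutral, so Assumption~\ref{as:bra} holds for every reference utility. The principal may know this. She may offer and return arbitrary contracts with wages at least $w_0$, including unbounded and non-monotone ones.

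\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0\in(0,1)$ such that the following holds. Let $\eps\le\eps_0$ and $w_0\le1/2$, and let $m$ be an integer with $1\le m\le k/2-1$. There are values $\pi$ such that any algorithm that finds an $\eps$-optimal contract with probability at least $2/3$, for every risk-neutral agent satisfying Assumptions~\ref{as:fosd} and~\ref{as:ties}, needs at least
\[
\tfrac23\bigl(c\min\{1/\eps,\,K/m\}\bigr)^{m/2}-1
\]
rounds in the worst case.
\end{theorem}

We construct a base agent and many variants of her. Each variant has one additional effort level, which the principal must induce in order to be $\eps$-optimal. No contract induces the additional effort of two different variants. We may assume that $k=2m+2$. Further outcomes can be given probability zero and values between $\pi(1)$ and $\pi(2)$, and contracts in $W$ extend to them by linear interpolation.

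\paragraph{\bf The base agent.}
Let $\beta=1/(8m)$, $\pi(1)=1/2$, and $\pi(j)=3/4+(j-2)\beta$ for $j\ge2$. Vectors in this section are indexed by $j=2,\dots,k$. Let $\bar x(j)=(\pi(j)-\pi(j-1))/2$. We describe a contract by $s=w(1)-w_0\ge0$ and by the vector $z$ with $w(j)-w(j-1)=\bar x(j)+z(j)$. We describe a nonzero effort by $S_e$ and a number $\gamma_e$, its cost being $w_0+\ip{S_e}{\bar x}+\gamma_e$. Under this effort, the agent and the principal respectively receive
\begin{equation}\label{eq:payoffs}
s+\ip{S_e}z-\gamma_e\qquad\text{and}\qquad\tfrac12-w_0-s+\ip{S_e}{\bar x-z}.
\end{equation}
Set
\[
d=64\eps,\qquad\Lambda=\min\Bigl\{1,\frac{\ln(1/\eps)}{2m}\Bigr\},\qquad h_i=\eps^{1/4}e^{-\Lambda(m-i)}\quad(i\in[m]).
\]
For small $\eps_0$ we have $\eps^{3/4}\le h_i\le1/4$ and $0\le h_i-h_{i-1}\le\eps^{1/4}\Lambda\le\beta$.

Let $\Sigma$ be a maximal subset of $[3/4,1]^m$ in which all Euclidean distances exceed $R=(3072\,md/\Lambda)^{1/2}$. The balls of radius $R$ around its points cover the cube, and each has volume at most $(18R^2/m)^{m/2}$. Hence, for an absolute constant $c$,
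\begin{equation}\label{eq:code}
|\Sigma|\ge(2c\Lambda/\eps)^{m/2}\ge\bigl(c\min\{1/\eps,K/m\}\bigr)^{m/2}.
\end{equation}
Let $\Theta\subseteq[3/4,1]$ be the finite set consisting of $1$, the coordinates of the points of $\Sigma$, and the midpoints of pairs of these coordinates.

Split the outcomes $3,\dots,k$ into $m$ consecutive pairs, numbered from the top, so that pair $1$ is $(k-1,k)$. Let $D_{i,\theta}$ equal $(h_{i'},h_{i'})$ on each pair $i'<i$, equal $(h_i\theta^2,h_i\theta)$ on pair $i$, and vanish elsewhere. Besides rejection, the base agent has efforts $a$, $b$, and $(i,\theta)$ for $i\in[m]$ and $\theta\in\Theta$, given by
\begin{align*}
S_a(j)&=\tfrac12-(j-2)\beta,&\gamma_a&=0,\\
S_b&=(1+2d)S_a,&\gamma_b&=2d^2,\\
S_{i,\theta}&=S_a-D_{i,\theta},&\gamma_{i,\theta}&=\tfrac\beta6(h_1+\dots+h_i).
\end{align*}
The entries of $S_a$ lie in $[1/4,1/2]$, and $D_{i,\theta}(j)-D_{i,\theta}(j+1)\le\beta$. So all these vectors are nonincreasing with entries in $[0,1]$, and they define distributions. The vectors $D_{i,\theta}$ increase in the lexicographic order of $(i,\theta)$. Thus the efforts can be ordered to satisfy Assumption~\ref{as:fosd}, with $a$ and $b$ at the top.

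\paragraph{\bf The variants.}
Let $\lambda_i=d\Lambda/(16h_i)$. Since $1-e^{-\Lambda}\ge\Lambda/2$, for small $\eps_0$ we have
\begin{equation}\label{eq:weights}
\sum_{i\ge i'}\lambda_i\le\frac d{8h_{i'}}\le\frac12\qquad\text{for all }i'\in[m].
\end{equation}
For $\sigma\in\Sigma$, consider the mixture that gives weight $1/2$ to $b$, weight $\lambda_i$ to $(i,\sigma_i)$ for each $i$, and the remaining weight to $a$. Variant $\sigma$ has one additional effort $e_\sigma$. Its distribution is that of the mixture, and its cost is $d^2$ less than the mixture's expected cost. Thus $S_{e_\sigma}=(1+d)S_a-\sum_i\lambda_iD_{i,\sigma_i}$. By \eqref{eq:weights}, every entry of the last sum is at most $d/8$. Hence
\begin{equation}\label{eq:between}
(1+d/2)S_a\le S_{e_\sigma}\le S_b ,
\end{equation}
and Assumption~\ref{as:fosd} holds with $a\prec e_\sigma\prec b$.

Let $P=\ip{S_a}{\bar x}\in[1/16,1/8]$ and $V_0=1/2-w_0+P$. For a given contract, define polynomials of degree at most two by $p_0=0$ and
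\[
p_i(\theta)=\ip{D_{i,\theta}}z+\tfrac\beta6(h_1+\dots+h_i).
\]
For $\theta\in\Theta$ we have $p_i(\theta)=U(w,a)-U(w,(i,\theta))$. Since $D_{i,0}=D_{i-1,1}$ for $i>1$ and $D_{1,0}=0$,
\begin{equation}\label{eq:rec}
p_i(0)=p_{i-1}(1)+\beta h_i/6 .
\end{equation}

\begin{lemma}\label{lem:gap}
In variant $\sigma$, every $\eps$-optimal contract induces $e_\sigma$.
\end{lemma}

\begin{proof}
We first show that a contract inducing any other effort yields at most $V_0$. This is clear for rejection. Under $a$ or $(i,\theta)$, the two payoffs in \eqref{eq:payoffs} sum to at most $V_0$, and the agent's payoff is nonnegative. If $b$ is chosen, comparison with $a$ gives $\ip{S_a}z\ge d$. The profit is then at most $1/2-w_0+(1+2d)(P-d)\le V_0$.

It remains to find a contract in $W$ with profit at least $V_0+2\eps$. Take $s=0$. For $i=1,\dots,m$ in turn, let $A_i=p_{i-1}(1)+\beta h_i/6$, and let $z$ equal
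\[
\Bigl(\frac{A_i}{h_i\sigma_i^2},\,-\frac{2A_i}{h_i\sigma_i}\Bigr)
\]
on pair $i$. Then $p_i(\theta)=A_i(1-\theta/\sigma_i)^2$, and $p_i(1)\le A_i/9$. By induction $0<A_i\le3\beta h_i/16$, so both entries have absolute value at most $\beta/2$. Choose $z(2)$ so that $\ip{S_a}z=0$. Then $|z(2)|\le m\beta=1/8$. Hence $-\bar x\le z\le\bar x$. The contract is therefore monotone-smooth, and its top wage is at most $w_0+1/2\le1$.

Under this contract, $a$ and the efforts $(i,\sigma_i)$ have utility $0$. The other efforts $(i,\theta)$ have negative utility, and $b$ has utility $-2d^2$. So $e_\sigma$ has utility $0$, and it is chosen by Assumption~\ref{as:ties}. By \eqref{eq:between} and $\bar x-z\ge0$, the profit is at least $V_0+dP/2\ge V_0+2\eps$. \qed
\end{proof}

Say that a contract \emph{reveals} $\sigma$ if it induces $e_\sigma$ in variant $\sigma$.

\begin{lemma}\label{lem:reveal}
No contract reveals two different points of $\Sigma$.
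\end{lemma}

\begin{proof}
Fix a contract $w$, and let $\Phi$ be the base agent's maximum utility under $w$. The polynomials $\tilde p_i=p_i+\Phi-U(w,a)$, for $0\le i\le m$, are nonnegative on $\Theta$. Since $1\in\Theta$, \eqref{eq:rec} gives $\tilde p_i(0)\ge h_i/(48m)$ for $i\ge1$. If $w$ reveals $\sigma$, then $U(w,e_\sigma)\ge\Phi$, and the definition of $e_\sigma$ gives
\[
\sum_i\lambda_i\tilde p_i(\sigma_i)\le d^2 .
\]
Every polynomial $p$ of degree at most two satisfies the interpolation identity
\[
(\theta-\theta')^2p(0)=2\bar\theta\theta'p(\theta)-4\theta\theta'p(\bar\theta)+2\theta\bar\theta p(\theta'),\qquad\bar\theta=\frac{\theta+\theta'}2 .
\]
Suppose that $w$ reveals both $\sigma$ and $\sigma'$. The midpoint of $\sigma_i$ and $\sigma'_i$ is in $\Theta$, so the identity gives $\tilde p_i(\sigma_i)+\tilde p_i(\sigma'_i)\ge(\sigma_i-\sigma'_i)^2h_i/(96m)$. Therefore
\[
2d^2\ge\frac{d\Lambda}{1536\,m}\|\sigma-\sigma'\|_2^2 .
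\]
This says that $\|\sigma-\sigma'\|_2\le R$, and so $\sigma=\sigma'$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Run an algorithm that uses at most $T$ rounds on the base agent. By Lemma~\ref{lem:reveal}, its offers and its output together reveal at most $T+1$ points. So some $\sigma$ is revealed with probability at most $(T+1)/|\Sigma|$. Variant $\sigma$ responds exactly as the base agent does to every contract that does not reveal $\sigma$. The two runs can therefore be coupled to agree until $\sigma$ is revealed. By Lemma~\ref{lem:gap}, the algorithm succeeds on variant $\sigma$ with probability at most $(T+1)/|\Sigma|$. Now apply \eqref{eq:code}. \qed
\end{proof}

\begin{corollary}
Fix $r$ and $w_0\le1/2$. Let $T^\star(k,\eps)$ be the number of rounds needed to find an $\eps$-optimal contract with probability $2/3$, in the worst case over values $\pi$ and agents satisfying Assumptions~\ref{as:fosd}--\ref{as:bra}. Uniformly over $k\ge4$ and sufficiently small $\eps$,
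\[
\ln T^\star(k,\eps)=\Theta\bigl(\ell\ln(2K/\ell)\bigr),\qquad\ell=\min\{k,K\}.
\]
For each fixed $k\ge4$, $T^\star(k,\eps)$ is $\Omega(\eps^{-(k-3)/4})$ and $\tilde O(\eps^{-k/2-5})$.
\end{corollary}

\begin{proof}
The first upper bound follows from Theorem~\ref{thm:main}, because $\ell\ln(2K/\ell)=\Omega(\ln(1/\eps))$. For the matching lower bound take $m=\min\{\lfloor k/2\rfloor-1,\lfloor c^2K/2\rfloor\}$. Then $m\le\ell$ and $m=\Omega(\ell)$. For small $\eps$, both $c/\eps$ and $cK/m$ are at least $\sqrt{2K/m}$. Theorem~\ref{thm:lower} thus gives $T^\star\ge\frac23(2K/m)^{m/4}-1$. For fixed $k$, use Theorem~\ref{thm:fixed}, and Theorem~\ref{thm:lower} with $m=\lfloor k/2\rfloor-1\ge(k-3)/2$. \qed
\end{proof}

\section{Conclusions}

We have determined, up to a polynomial, the cost of competing with the best monotone-smooth contract under stochastic dominance and bounded risk aversion. The cost grows with the number of outcomes until that number reaches about $\eps^{-1}\ln(1/\eps)$. From there on it stays at $(1/\eps)^{\Theta(1/\eps)}$. At this level of precision, an unknown utility of bounded risk aversion is no harder than a known linear one.

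Some gaps remain. For fixed $k$, we place the exponent of $1/\eps$ between $k/4-O(1)$ and $k/2+O(1)$ but do not determine it, and for $k\le6$ we do not improve the exponent of~\cite{CDK}. We have not optimized the dependence on $\kappa$. Finally, both algorithms use the fact that all agents share one ordered set of efforts, and we do not know whether their guarantees extend to heterogeneous agents.

\begin{thebibliography}{99}

\bibitem{ASZ} Ai, R., Simchi-Levi, D., Zhong, H.: Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353 (2026)

\bibitem{BCMG} Bacchiocchi, F., Castiglioni, M., Marchesi, A., Gatti, N.: Learning optimal contracts: How to exploit small action spaces. arXiv:2309.09801 (2023)

\bibitem{Beck} Beck, J.: Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica 1 (1981)

\bibitem{CCDH} Chen, Y., Chen, Z., Deng, X., Huang, Z.: Are bounded contracts learnable and approximately optimal? arXiv:2402.14486 (2024)

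\bibitem{CDK} Cohen, A., Deligkas, A., Koren, M.: Learning approximately optimal contracts. In: SAGT (2022). arXiv:1811.06736

\bibitem{DFPS} D\"utting, P., Feldman, M., Ponitka, T., Soumalias, E.: The pseudo-dimension of contracts. arXiv:2501.14474 (2025)

\bibitem{DRT} D\"utting, P., Roughgarden, T., Talgam-Cohen, I.: The complexity of contracts. SIAM Journal on Computing 50 (2021)

\bibitem{EMM} Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research 7 (2006)

\bibitem{HW} Haussler, D., Welzl, E.: $\eps$-nets and simplex range queries. Discrete \& Computational Geometry 2 (1987)

\bibitem{HLO} Hayakawa, S., Lyons, T., Oberhauser, H.: Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250 (2021)

\bibitem{HSV} Ho, C.-J., Slivkins, A., Vaughan, J.W.: Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. Journal of Artificial Intelligence Research 55 (2016)

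\bibitem{Naszodi} Nasz\'odi, M.: Approximating a convex body by a polytope using the epsilon-net theorem. arXiv:1705.07754 (2017)

\bibitem{NJLS} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization 19 (2009)

\bibitem{Zhu} Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., Jordan, M.I.: The sample complexity of online contract design. In: EC (2023). arXiv:2211.05732

\end{thebibliography}

\end{document}
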